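\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ee}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RA}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\cl}[1]{\mathsf{cl}(#1)}
\newcommand{\Int}[1]{\mathsf{int}(#1)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{On the Robust Admissible Set of Analytic Control-Affine Systems under Large Open-Loop Inputs:\\ A Trace Criterion and Its Critical Dimension}
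\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{robust admissible set} consists of the initial states from which one control, fixed in advance, satisfies the state constraints forever against all disturbances. We study when this set is empty and when it is as large as with feedback. The systems are control-affine on a simply connected domain, with analytic, bracket generating control fields and an additive disturbance ranging over a ball. The answer is governed by a linear feasibility condition on the traces of Lie brackets. If this \emph{trace condition} holds, then for every drift, disturbance level and compact constraint set, the robust admissible set exhausts the interior of the constraint set as the input bound grows. If it fails and the state dimension is at most five, the robust admissible set of every sufficiently small constraint set is empty, whatever the input bound. The number five is sharp: from dimension six on, there are polynomial systems that violate the condition and can still be kept safe, though only by exponentially unstable motions. In every dimension, the condition is equivalent to the existence of a periodic motion of the driftless system that is stable under persistent disturbances. Lastly, for volume-preserving control fields, we bound the tolerable disturbance by a Cheeger ratio of the constraint set. This bound is exact in dimension at least three when the brackets are dense among volume-preserving fields.
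\end{abstract}

\section{Introduction}

This paper deals with constrained nonlinear systems that must be kept safe against persistent disturbances without any measurement. Ru{\ss}wurm, L\'evine and Streif \cite{RLS} call \emph{robust admissible} the initial states from which this is possible, and they study the boundary of the set of such states.

A question that comes before the description of the boundary is whether the set contains anything, and how it compares with the set that feedback would secure. Remark~2 of \cite{RLS} suggests that letting the control react to the disturbance changes nothing. This is not so in general. For $\dot x=u+d$ with $|u|\le 1$, $|d|\le\ee<1$ and $|x|\le1$, feedback secures every state. No open-loop control secures any, because the solutions for $d=\pm\ee$ separate at the speed $2\ee$.

Nonlinear systems can do much better, since the same input then acts differently on different states and may bring them together. We determine when this mechanism can replace a sensor.

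\subsection{Introductory Example: A Positioning Stage without Encoders}

Consider a planar stage whose two drives have position dependent gains,
\begin{equation}\label{eq:stage}
\dot x_1=e^{\alpha x_1x_2}\,u_1+d_1,\qquad \dot x_2=e^{\beta x_1x_2}\,u_2+d_2,
\end{equation}
where $\|u\|\le N$ and $\|d\|\le\ee$. The position has to remain in a given disc. With feedback and a large $N$, this is possible from the whole disc for all $\alpha,\beta$. We shall see in Section~\ref{sec:example} that, for large $N$, open-loop controls secure the whole disc too if $\alpha\beta(\alpha-\beta)\neq0$. If $\alpha\beta(\alpha-\beta)=0$, they secure no point, for any $N$ and any $\ee>0$.

\subsection{Earlier Work on the Problem}

Admissible sets were described through their barriers in \cite{DL} for undisturbed systems, in \cite{EAS} for uncontrolled ones, and in \cite{RLS} when both inputs are present. The feedback counterpart is the discriminating kernel \cite{Card}. Open-loop safety is understood for monotone systems, where a worst disturbance is known beforehand \cite{SB}. The idea of reducing uncertainty by motion alone underlies sensorless manipulation \cite{EM}.

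The closest body of work is \emph{vibrational control}. For linear systems, a negative trace is the condition for stabilization by suitable parametric vibrations \cite{Mee} or by noise \cite{ACW}. Conditions for classes of nonlinear systems are obtained by averaging in \cite{BBM}. Fast inputs reproduce the flows of Lie brackets \cite{KJ,Liu}. This fact is the basis of extremum seeking \cite{DSEJ} and of the steering of ensembles by a common input \cite{ABS}.

The sufficiency part of our criterion rests on this classical technique. The main work lies in the converse, where all controls have to be excluded and no linearization is available. We are not aware of an earlier converse of this kind. Generating the tangent space from a minimal invariant subspace is an idea from the theory of transitive Lie algebras \cite{Wei,Tan}. The duality used in Section~\ref{sec:cheeger} is the continuous max-flow min-cut principle of \cite{Str}.

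\subsection{Content and Contributions}

All results concern system \eqref{eq:sys} below, with analytic and bracket generating control fields on a simply connected domain. Our contributions are the following.
\begin{itemize}
\item We introduce a trace condition (C) on the control fields. It implies that the robust admissible set fills the interior of any compact constraint set as the input bound grows. Under an inward pointing condition, this set then equals the feedback set for all large input bounds.
\item We prove that if (C) fails and $n\le5$, the robust admissible sets of small constraint sets are empty for all input bounds. The same holds in any dimension for bilinear systems and for systems without invariant foliation. It is false in general for every $n\ge6$ (Theorem~\ref{th:main}).
\item In every dimension, we show that (C) holds if and only if the driftless system has a totally stable periodic motion, and that it then has exponentially stable ones (Theorem~\ref{th:stable}).
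\item When the control fields preserve a volume, we bound the tolerable disturbance by an isoperimetric ratio. The bound is exact for $n\ge3$ under a density assumption on the brackets (Theorem~\ref{th:cheeger}).
\end{itemize}

Section~\ref{sec:setting} introduces the system and the trace condition, whose sufficiency is proved in Section~\ref{sec:suff}. Section~\ref{sec:empty} contains the converse and the main theorem. Sections~\ref{sec:stable} and~\ref{sec:cheeger} treat stable motions and volume-preserving fields. Section~\ref{sec:example} solves the example and Section~\ref{sec:concl} concludes. Three auxiliary lemmas are proved in the appendices.

\subsection{Notation}
\begin{itemize}
\item $B(x,r)$ is the open Euclidean ball. The interior and closure of $S$ are $\Int{S}$ and $\cl{S}$.
\item The flow of a vector field $w$ is $e^{tw}$, and $[v,w]\triangleq Dw\,v-Dv\,w$.
\item If a matrix $a$ preserves subspaces $F\subset V$, then $\tr_{V/F}(a)$ is the trace of the induced map on $V/F$.
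\item $p\asymp q$ means that $p/q$ lies between two positive constants.
\end{itemize}

\section{The Robust Admissible Set and the Trace Condition}\label{sec:setting}

Consider, on an open set $\XX\subset\R^n$, the system
\begin{equation}\label{eq:sys}
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x)+d,\qquad u\in\U_N,\quad d\in\D .
\end{equation}
Here $\U_N$ and $\D$ are the sets of measurable functions on $[0,\infty)$ with $\|u(t)\|\le N$ and $\|d(t)\|\le\ee$, where $N,\ee>0$. The constraint set is $\G\triangleq\{x\in\XX\mid g_j(x)\le0,\ j=1,\dots,p\}$. We denote by $\LL$ the real Lie algebra generated by $f_1,\dots,f_m$, and we assume throughout:
\begin{enumerate}
\item[(H1)] $\XX$ is connected and simply connected, $f_0$ is $C^\infty$, and $f_1,\dots,f_m$ are real analytic.
\item[(H2)] $\{w(x)\mid w\in\LL\}=\R^n$ for all $x\in\XX$.
\item[(H3)] The $g_j$ are $C^1$, and $\G$ is compact with nonempty interior.
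\end{enumerate}
The following inward pointing condition is used only where it is mentioned.
\begin{enumerate}
\item[(H4)] For each $z\in\G$ there is $v\in\R^m$ such that $Dg_j(z)\sum_i v_if_i(z)<0$ whenever $g_j(z)=0$.
\end{enumerate}

\begin{definition}[\cite{RLS}]
The \emph{robust admissible set} $\RA_N$ is the set of $\bar x\in\G$ for which there is $u\in\U_N$ such that, for every $d\in\D$, the solution of \eqref{eq:sys} from $\bar x$ stays in $\G$ for all $t\ge0$. Such a control is called \emph{safe} for $\bar x$.
\end{definition}

The feedback set $\RA_N^+$ is defined in the same way, with $u$ a non-anticipative function of $d$. Both sets increase with $N$, and $\RA_N\subset\RA_N^+\subset\G$. We shall often use that a spare part of the disturbance thickens the reachable set.

\begin{lemma}\label{lem:thick}
Fix a compact $K\subset\XX$, $N$, $T>0$ and $0\le\ee'<\ee$. There is $\delta>0$ with the following property. Let a solution of \eqref{eq:sys} with $\|d\|\le\ee'$ stay in $K$ on an interval of length $T$. Then every point within $\delta$ of its end point is reached from the same initial point, with the same control and some $d\in\D$.
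\end{lemma}
\begin{proof}
Add $tv/T$ to the solution, where $\|v\|\le\delta$. The right-hand side of \eqref{eq:sys} is uniformly Lipschitz near $K$, so the new curve is a solution for a disturbance modified by $O(\delta)$.
\end{proof}

\subsection{Invariant Distributions}

Fix $x_0\in\XX$. The \emph{linear isotropy algebra} at $x_0$ is the Lie algebra of matrices
\[
\g\triangleq\{Dw(x_0)\mid w\in\LL,\ w(x_0)=0\}.
\]
A subspace of $\R^n$ is called \emph{invariant} if $\g$ preserves it. An \emph{$\LL$-flow} is the map from the initial to the final state of an equation $\dot x=\sum_j\alpha_j(t)w_j(x)$ on a bounded interval, with finitely many $w_j\in\LL$ and bounded measurable $\alpha_j$.

For a distribution $V$, the \emph{Levi bracket} $\ell_V:\Lambda^2V(x)\to\R^n/V(x)$ is the Lie bracket of sections modulo $V$. If $\Phi$ preserves distributions $F\subset V$, we write $J_{V/F}(\Phi,x)$ for the modulus of the determinant of the map induced by $D\Phi(x)$ on $V/F$, with respect to the Euclidean metrics.

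\begin{proposition}\label{prop:structure}
\begin{enumerate}
\item[(i)] The algebras $\g$ at different points of $\XX$ are conjugate.
\item[(ii)] Each invariant subspace $V$ extends uniquely to an analytic distribution on $\XX$, again denoted by $V$, that is preserved by all $\LL$-flows.
\item[(iii)] The Levi bracket $\ell_V$ at $x_0$ is $\g$-equivariant. It vanishes if and only if $V$ is involutive.
\item[(iv)] Let $F_a\subset V_a$ be finitely many pairs of invariant subspaces such that $\sum_a c_a\tr_{V_a/F_a}=0$ on $\g$, with real $c_a$. Then, for all $\LL$-flows $\Phi$,
\begin{equation}\label{eq:cocycle}
\prod_a J_{V_a/F_a}(\Phi,x)^{c_a}\asymp1 ,
\end{equation}
uniformly as long as $x$ and $\Phi(x)$ lie in a given compact set.
\end{enumerate}
\end{proposition}
\begin{proof}
Lift $w\in\LL$ to the field $(x,P)\mapsto(w(x),Dw(x)P)$ on $\XX\times GL_n(\R)$. Lifting preserves brackets, and the lifts commute with right multiplication of $P$. Let $\mathcal O$ be the set of pairs $(\Phi(x_0),D\Phi(x_0))$, where $\Phi$ is an $\LL$-flow. By the analytic orbit theorem \cite{Nag,Sus}, $\mathcal O$ is a connected immersed analytic submanifold whose tangent spaces consist of the values of the lifted fields.

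By (H2) and Chow's theorem, $\mathcal O\to\XX$ is a surjective submersion, so it has local analytic sections $x\mapsto(x,P(x))$. It is therefore a principal bundle with group $\Gamma\triangleq\{D\Phi(x_0)\mid\Phi(x_0)=x_0\}$, whose Lie algebra is $\g$. Since $\mathcal O$ is connected and $\XX$ is simply connected, $\Gamma$ is connected.

The isotropy algebra at $x$ is $P(x)\g P(x)^{-1}$, which gives (i). An invariant $V$ is $\Gamma$-invariant, so $V(x)\triangleq P(x)V$ is well defined, which gives (ii). A diffeomorphism that preserves $V$ preserves $\ell_V$, which gives (iii). Finally, $h\mapsto\prod_a|\det h_{V_a/F_a}|^{c_a}$ is a homomorphism on $\Gamma$ with zero derivative, hence equal to $1$. Applying this to $h=P(\Phi(x))^{-1}D\Phi(x)P(x)$, with finitely many sections, gives (iv).
\end{proof}

\subsection{The Trace Condition}

Choose a composition series, that is, a chain of invariant subspaces $0=V_0\subset\dots\subset V_s=\R^n$ whose \emph{factors} $M_i\triangleq V_i/V_{i-1}$ are irreducible over $\R$. The \emph{weight} of $M_i$ is the linear form
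\[
\omega_i\triangleq\tr_{M_i}/\dim M_i
\]
on $\g$. By the Jordan--H\"older theorem, the factors do not depend on the series, up to order and isomorphism.

\begin{definition}
The \emph{trace condition} is:
\begin{enumerate}
\item[\rm(C)] There is $a\in\g$ such that $\omega_i(a)<0$ for $i=1,\dots,s$.
\end{enumerate}
\end{definition}
It does not depend on $x_0$, by Proposition~\ref{prop:structure}(i).

\begin{lemma}\label{lem:weights}
For each $a\in\g$ there is $a'\in\g$ all of whose eigenvalues on $M_i$ have real part $\omega_i(a)$, for every $i$. Consequently:
\begin{enumerate}
\item[(i)] {\rm(C)} holds if and only if $\g$ contains a Hurwitz matrix.
\item[(ii)] If $M_i$ is isomorphic to a subquotient of $M_j\otimes M_k$, then $\omega_i=\omega_j+\omega_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The image of $\g$ in $\bigoplus_i\mathfrak{gl}(M_i)$ has a faithful, completely reducible representation. It is thus the direct sum of its center and its derived algebra \cite[Ch.~I, \S6]{Bou}. Let $a'$ be a preimage of the central component of $a$. It has the same traces as $a$, since commutators are traceless. By Schur's lemma, its minimal polynomial on $M_i$ is irreducible over $\R$, so its eigenvalues there have a common real part. This proves the first claim and (i). For (ii), note that all eigenvalues of $a'$ on $M_j\otimes M_k$ have real part $\omega_j(a)+\omega_k(a)$.
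\end{proof}

From now on we choose the series as follows. If $V_{i-1}$ is not involutive, we take $M_i$ inside the image of $\ell_{V_{i-1}}$, which is a nonzero submodule of $\R^n/V_{i-1}$. If $V_{i-1}$ is involutive, we take any irreducible submodule and call the index $i$ \emph{free}. The index $1$ is free.

By Lemma~\ref{lem:weights}(ii), each weight that is not free is a sum of two earlier weights. Hence (C) only needs to be tested on the free weights. By Gordan's alternative, (C) fails if and only if there is a relation
\begin{equation}\label{eq:relation}
\sum_{i\ \mathrm{free}}c_i\,\omega_i=0,\qquad c_i\ge0\ \text{ not all zero}.
\end{equation}

\begin{remark}\label{rem:primitive}
The system is \emph{primitive} if $0$ and $\R^n$ are its only involutive invariant subspaces. Then all weights are positive multiples of $\omega_1$, so (C) fails exactly when $\g$ is traceless. This means that there is a positive analytic $\rho$, namely $1/|\det P(x)|$, with $\dv(\rho f_i)=0$ for $i=1,\dots,m$.
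\end{remark}

\begin{remark}
For $m\ge2$, (H2) and (C) hold near $x_0$ unless a finite jet of the control fields at $x_0$ lies in a proper algebraic set. Indeed, it suffices that the $1$-jets of finitely many brackets span $\R^n\oplus\mathfrak{gl}_n$. This is the nonvanishing of a determinant, so one example is enough. Take $f_1=\sum_i3^ix_i\partial_i$ and $f_2=\sum_i(1+x_i^2+\sum_{j\ne i}x_j)\partial_i$. The monomials of $f_2$ are eigenvectors of $[f_1,\cdot\,]$ with distinct eigenvalues, so each belongs to $\LL$. As $[\partial_i,x_i^2\partial_i]=2x_i\partial_i$, all affine fields belong to $\LL$.
\end{remark}

\section{Sufficiency of the Trace Condition}\label{sec:suff}

The \emph{nominal system} is $\dot x=\sum_iu_if_i(x)$. If a bounded control $u$ on $[0,T]$ is replaced by $\lambda u(\lambda t)$ on $[0,T/\lambda]$, then, in rescaled time, $f_0+d$ is divided by $\lambda$. As $\lambda\to\infty$, the solutions of \eqref{eq:sys} therefore converge to the nominal ones, uniformly in $d\in\D$ and on compact sets of initial states. We call this \emph{running $u$ fast}. Together with Lemma~\ref{lem:approx} of Appendix~\ref{app:approx}, it shows that \eqref{eq:sys} can follow any finite succession of flows of fields of $\LL$ as closely as desired, in open loop.

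\begin{definition}
A compact set $S\subset\Int{\G}$ with nonempty interior is a \emph{trap} if there is a bounded control on some $[0,T]$, $T>0$, under which all solutions of \eqref{eq:sys} from $S$, for all $d\in\D$, stay in $\G$ and end in $S$.
\end{definition}

\begin{proposition}\label{prop:trap}
Assume that each connected component of $\Int{\G}$ contains a trap. Then each compact subset of $\Int{\G}$ lies in $\RA_N$ for large $N$. If {\rm(H4)} holds, then $\RA_N=\RA^+_N=\G$ for large $N$.
\end{proposition}
\begin{proof}
Let $z\in\Int{\G}$. By Chow's theorem, a nominal trajectory in $\Int{\G}$ joins $z$ to the interior of a trap. We run its control fast and then repeat the control of the trap periodically. This gives one bounded control that is safe for a whole neighborhood of $z$. The first claim follows by compactness.

Let now $z\in\partial\G$, take $v$ from (H4), and set $w=\sum_iv_if_i$. Near $z$, the constraints inactive at $z$ are negative. Those active at $z$ decrease along \eqref{eq:sys} under the control $\lambda v$, for large $\lambda$ and all $d$. For a small $\tau>0$ we have $z'\triangleq e^{\tau w}(z)\in\Int{\G}$. Applied during the time $\tau/\lambda$, the control $\lambda v$ keeps a small relative neighborhood of $z$ in $\G$ and brings it into the neighborhood of $z'$ found above. We conclude by the compactness of $\G$.
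\end{proof}

\begin{proposition}\label{prop:suff}
If {\rm(C)} holds, every nonempty open subset of $\G$ contains a trap.
\end{proposition}
\begin{proof}
Let $z$ be a point of this subset. By Lemma~\ref{lem:weights}(i), some $w\in\LL$ vanishes at $z$ with $Dw(z)$ Hurwitz. A small Lyapunov ellipsoid $S$ around $z$ satisfies $e^{tw}(S)\subset\Int{S}$ for all $t>0$. It suffices to follow $e^{tw}$, $t\in[0,1]$, closely enough.
\end{proof}

\section{Emptiness of the Robust Admissible Set}\label{sec:empty}

A relation \eqref{eq:relation} prevents infinitesimal contraction. This does not yet prevent a set from being mapped into its own interior, because the set may be stretched and folded. We first single out the directions in which folding is impossible.

\subsection{An Obstruction to Confinement}

\begin{definition}
A pair $F\subsetneq V$ of invariant subspaces is \emph{tame} if $F$ is involutive and either $V$ is involutive or $\dim V/F=1$. We denote by $\CC$ the set of all nonempty finite sums $\sum_ac_a\tr_{V_a/F_a}$ over tame pairs, with all $c_a>0$.
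\end{definition}

\begin{proposition}\label{prop:obstruction}
Assume that $0\in\CC$, or that $f_1,\dots,f_m$ are affine and {\rm(C)} fails. Then, for every $f_0$ and $\ee$, there is $r>0$ such that $\RA_N=\emptyset$ for all $\G\subset B(x_0,r)$ and all $N$.
\end{proposition}
\begin{proof}
\emph{Step 1: reachable sets.} Choose $w_0,\dots,w_n\in\LL$ such that $w_0(x_0)=f_0(x_0)$ and $w_1(x_0),\dots,w_n(x_0)$ is a basis. Take $r$ so small that, on the closure of $B\triangleq B(x_0,2r)$, the fields $w_1,\dots,w_n$ are independent and $\|f_0-w_0\|\le\ee/2$. We also require $\cl{B}$ to lie in the charts of Step 2, which depend only on $\LL$ and $x_0$.

Suppose that $u\in\U_N$ is safe for $\bar x$. Let $X_k\subset\G$ be the set of states reached from $\bar x$ at time $k$ under $u$ and all $d\in\D$. Let $\Phi_k$ be the $\LL$-flow of $w_0+\sum_iu_if_i$ over $[k-1,k]$. Its trajectories from $X_{k-1}$ solve \eqref{eq:sys} with $d=w_0-f_0$, so they stay in $\G$. By Lemma~\ref{lem:thick}, there is $\delta\in(0,r)$ such that
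\begin{equation}\label{eq:thick}
\Phi_k(X_{k-1})+B(0,\delta)\subset X_k\qquad\text{for all }k\ge1.
\end{equation}

If the fields are affine, the matrices $A_{k,K}\triangleq D(\Phi_K\circ\dots\circ\Phi_{k+1})$ are constant, and $X_K$ contains a translate of $\sum_{k=1}^KA_{k,K}B(0,\delta)$. So $\sum_k\|A_{k,K}\|$ is bounded in $K$, and some $A_{k,K}$ are arbitrarily small. This contradicts \eqref{eq:cocycle} for the relation \eqref{eq:relation}. From now on we assume that $\sum_ac_a\tr_{V_a/F_a}=0$, with tame pairs and all $c_a>0$.

\emph{Step 2: slices.} For each of these pairs $F\subset V$, set $q=\dim V/F$ and choose a cubical chart $(\xi,\eta,\zeta)$ around $x_0$ with $\eta\in\R^q$. We require that $F=\ker d\eta\cap\ker d\zeta$ and that $d\eta$ is an isomorphism on $V/F$. If $V$ is involutive, we also require $V=\ker d\zeta$. We write $J_a$ for $J_{V_a/F_a}$ computed with $d\eta$, which only changes the constants in \eqref{eq:cocycle}.

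If $V$ is involutive, a \emph{slice} is a compact set on which $\zeta$ is constant and $\eta$ is injective. Otherwise $q=1$, and a slice is a point or a compact piecewise smooth arc tangent to $V$ along which $d\eta>0$.

Call an $\LL$-flow \emph{confined} on a set if its trajectories from this set stay in $B$. A flow that is confined on a slice maps it to a slice. In the first case, this holds because $\zeta$ and $(\eta,\zeta)$ each obey a differential equation of their own. In the second case, a tangent vector stays in $V\setminus F$, so $d\eta$ cannot change sign on it.

For small $\theta\in\R^q$, define $\sigma(y,\theta)$ as follows. In the first case, add $\theta$ to the coordinate $\eta$ of $y$. In the second case, follow for the time $\theta$ a fixed section $Z$ of $V$ with $d\eta(Z)=1$. Then $\sigma(y,[0,h]^q)$ is a slice. If $\Phi$ is confined on it, then $\eta\circ\Phi$ is injective on it with values in the bounded set $\eta(B)$, so
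\[
\int_{[0,h]^q}J_a(\Phi,\sigma(y,\theta))\,d\theta\le\operatorname{vol}\eta(B).
\]
The maps $\sigma(\cdot,\theta)$ are close to the identity. We fix $h$ small compared to $\delta$ and integrate in $y$ over a ball of radius $\delta/2$. This gives a constant $C_1$ such that, for all $a$ and all $y\in\G$,
\begin{equation}\label{eq:L1}
\int_{B(y,\delta/4)}J_a(\Phi,x)\,dx\le C_1\qquad\text{whenever $\Phi$ is confined on }B(y,\delta).
\end{equation}

\emph{Step 3: growing a slice.} In what follows, $\eta$, $q$ and $\sigma$ belong to the pair $a=1$. Let $T_v$ be the time-one flow of $\sum_{i=1}^nv_iw_i$. Decrease $h$ so that, for $\|v\|\le h$ and $\theta\in[0,h]^q$, the following holds on the $\delta$-neighborhood of $\G$. The maps $T_v$ and $\sigma(\cdot,\theta)$ move points by less than $\delta/8$, we have $J_1(T_v,\cdot)\ge1/2$, and $v\mapsto T_v(y)$ is injective with Jacobian bounded away from zero.

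Let $v^1,v^2,\dots$ be independent and uniformly distributed on $B(0,h)$, and set
\[
\Psi_{k,K}\triangleq(T_{v^K}\circ\Phi_K)\circ\dots\circ(T_{v^{k+1}}\circ\Phi_{k+1}).
\]
By \eqref{eq:thick}, this $\LL$-flow is confined on $X_k$ and maps it into $X_K$.

We define random slices $\Sigma_k\subset X_k$, starting with $\Sigma_0=\{\bar x\}$. Let $y_k$ be the point of the slice $\Phi_k(\Sigma_{k-1})$ at which $\eta$ is lexicographically largest, and set
\[
\Sigma_k\triangleq T_{v^k}\big(\Phi_k(\Sigma_{k-1})\cup\sigma(y_k,[0,h]^q)\big).
\]
The new points have lexicographically larger $\eta$, so the union is a slice. By \eqref{eq:thick}, $\Sigma_k\subset X_k$ and $B(y_k,\delta)\subset X_k$. The point $y_k$ is a Borel function of $v^1,\dots,v^{k-1}$.

Let $\theta$ be uniform on $[0,h]^q$ and independent of the $v^j$, and set $Y_k\triangleq T_{v^k}(\sigma(y_k,\theta))$. Condition on $\theta$ and on all $v^j$ with $j\neq k$. Then $y_k$ and $\Psi_{k,K}$ are fixed, and $Y_k$ has a uniformly bounded density supported in $B(y_k,\delta/4)$. By \eqref{eq:L1} and Jensen's inequality,
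\[
\EE\log J_a(\Psi_{k,K},Y_k)\le C_2\qquad\text{for all }a\text{ and }1\le k\le K.
\]
On the other hand, $\sum_ac_a\log J_a$ is bounded below by \eqref{eq:cocycle}. So $\EE\log J_1(\Psi_{k,K},Y_k)$ is bounded below, and Jensen's inequality gives $\EE J_1(\Psi_{k,K},Y_k)\ge c>0$, with $c$ independent of $k$ and $K$.

The $K$ pieces of $\Sigma_K$ have essentially disjoint images under $\eta$. Therefore
\[
\operatorname{vol}\eta(B)\ \ge\ \EE\operatorname{vol}\eta(\Sigma_K)\ \ge\ \frac{h^q}{2}\sum_{k=1}^K\EE J_1(\Psi_{k,K},Y_k)\ \ge\ \frac{ch^q}{2}\,K ,
\]
which is impossible for large $K$.
\end{proof}

\subsection{Completeness of the Obstruction up to Dimension Five}

\begin{proposition}\label{prop:five}
Assume that {\rm(C)} fails. If $n\le5$, or if the system is primitive, or if all factors have dimension one, then $0\in\CC$.
\end{proposition}
\begin{proof}
Suppose that $0\notin\CC$. By \eqref{eq:relation}, there is a free index $j$ with $\omega_j\notin\CC$. Set $F=V_{j-1}$ and $E=M_j$. Then $\dim E\ge2$, since otherwise $F\subset V_j$ would be tame.

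\emph{Step 1: reduction to $n=5$.} We claim that $\ell_{V_j}(F,V_j)\ne0$. Otherwise, consider the invariant distributions $W_1=V_j$ and $W_{l+1}=W_l+[W_l,W_l]$. The Jacobi identity gives $[F,W_l]\subset W_l$ for all $l$, so $W_{l+1}/W_l$ is a quotient of $\Lambda^2(W_l/F)$. The sequence stops at an involutive $W$. By Lemma~\ref{lem:weights}(ii), all weights of $W/F$ are positive multiples of $\omega_j$. As $F\subset W$ is tame, we would get $\omega_j\in\CC$. This proves the claim. The same argument with $F=0$ shows that $\omega_1\in\CC$.

Thus $F\neq0$ and $\dim E\ge2$, which settles the last two cases of the proposition. Since $F$ is involutive, the Levi bracket induces a nonzero equivariant map
\begin{equation}\label{eq:embed}
E\longrightarrow\Hom(F,\R^n/V_j).
\end{equation}
It is injective because $E$ is irreducible. Hence $\dim F\cdot\operatorname{codim}V_j\ge\dim E\ge2$. For $n\le5$ this forces
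\[
n=5,\qquad\dim E=2,\qquad\{\dim F,\operatorname{codim}V_j\}=\{1,2\}.
\]
Then \eqref{eq:embed} is an isomorphism, so $F$ and $\R^5/V_j$ are irreducible. It follows that $j=2$, $s=3$ and $\omega_3=\omega_1+\omega_2$, and that the free indices are $1$ and $2$.

Since $\omega_1\in\CC$, we have $\omega_1\ne0$, and \eqref{eq:relation} reads $\omega_2=-c\,\omega_1$ with $c\ge0$. Let $Q\triangleq\R^5/F$. The form $\tr_Q\in\CC$ is a multiple of $\omega_1$, and a positive one because $0\notin\CC$. Hence $\omega_3$ is a positive multiple of $\omega_1$ too.

\emph{Step 2: the isotropy of the leaf space.} A field $w\in\LL$ with $w(x_0)\in F$ projects to a field on the local leaf space of $F$ that vanishes at the leaf of $x_0$. Let $B_w\in\mathfrak{gl}(Q)$ be its linear part there. The maps $B_w$ form a Lie algebra $\kk$, which contains the image of $\g$. For every invariant $V\supset F$,
\begin{equation}\label{eq:levi}
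B_we\equiv\ell_V(w(x_0),e)\pmod V,\qquad e\in V.
\end{equation}
To see this, let $Z$ be a section of $F$ with $Z(x_0)=w(x_0)$ and $Y$ a section of $V$ with $Y(x_0)=e$. Then $[w,Y]$ is a section of $V$, while $[w-Z,Y](x_0)\equiv-B_we$ modulo $F$.

As $F$ is irreducible, $v\mapsto\ell_{V_2}(v,\cdot)$ is injective on $F$. By \eqref{eq:levi}, if $B_w$ preserves $E$ then $w(x_0)=0$. So every element of $\kk$ that preserves $E$ is induced by an element of $\g$.

Take $a\in\g$ with $\omega_1(a)=1$, and let $a'$ be given by Lemma~\ref{lem:weights}. The real parts of its eigenvalues on $Q/E$ exceed those on $E$ by $1$. Thus $Q=E\oplus E'$ for an $a'$-invariant $E'$. Decomposing $\kk$ under $[a',\cdot\,]$, we obtain
\[
\kk=\kk_1\oplus\kk_0\oplus\kk_{-1},\qquad\kk_1\subset\Hom(E,E'),\quad\kk_{-1}\subset\Hom(E',E),
\]
with $\kk_0$ block diagonal. By \eqref{eq:levi}, $\kk_1$ consists of the maps $\ell_{V_2}(v,\cdot)$ with $v\in F$.

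\emph{Step 3: $\kk_{-1}=0$.} Suppose that $0\ne C\in\kk_{-1}$. We claim that $\tr(CB)\neq0$ for some $B\in\kk_1$. If $\dim F=2$, this is clear because $\kk_1=\Hom(E,E')$. If $\dim F=1$, then $\kk_1=\R B$, and $B:E\to E'$ is invertible by \eqref{eq:embed}. Since $[B,[B,C]]=-2BCB$ belongs to $\R B$, the map $CB$ is a nonzero scalar on $E$, and the claim follows.

Now $[B,C]\in\kk_0$ is induced by an element of $\g$ on which $\tr_Q$ vanishes and $\omega_2$ does not. This is impossible, as $\omega_2$ is a multiple of $\tr_Q$.

\emph{Step 4: a second foliation.} By Step 3, $\kk$ preserves $E'$. Its preimage $V'\subset\R^5$ is therefore invariant, and $\ell_{V'}(F,V')=0$ by \eqref{eq:levi}. What remains of $\ell_{V'}$ is an equivariant map $\Lambda^2E'\to Q/E'$. It vanishes because $2\omega_3\ne\omega_2$. So $V'$ is involutive, and $2\omega_2=\tr_{\R^5/V'}\in\CC$. This contradicts the choice of $j$.
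\end{proof}

\subsection{Confinement by Folding in Dimension Six}

A two-dimensional sheet can gain area inside a small ball while staying almost horizontal: it only has to wind like a helicoid. This defeats the obstruction.

\begin{proposition}\label{prop:six}
For each $n\ge6$ there are polynomial fields $f_1,\dots,f_m$ on $\R^n$, spanning $\R^n$ at every point, with the following properties.
\begin{enumerate}
\item[(i)] {\rm(C)} fails.
\item[(ii)] For all $f_0$, $\ee$ and $\G$, every nonempty open subset of $\G$ contains a trap.
\item[(iii)] If $f_0=0$ and $u$ is safe for $\bar x$, then the fundamental matrix of the linearization along the undisturbed trajectory from $\bar x$ grows exponentially.
\end{enumerate}
\end{proposition}
\begin{proof}
Let first $n=6$. A state $(x,y,p,z)\in\R^2\times\R\times\R^2\times\R$ represents a point $(x,y)\in\R^3$, the plane $dy=p\cdot dx$ at this point, and a density $z$ on the plane. For a field $Z=\xi_1\partial_{x_1}+\xi_2\partial_{x_2}+\eta\,\partial_y$ on $\R^3$, and with $D_a\triangleq\partial_{x_a}+p_a\partial_y$, set
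\[
\hat Z\triangleq Z+\sum_{a=1}^2\Big(D_a\eta-\sum_{b=1}^2p_bD_a\xi_b\Big)\partial_{p_a}-(D_1\xi_1+D_2\xi_2)\,z\,\partial_z .
\]
The flow of $\hat Z$ moves the point by the flow of $Z$ and the plane by its differential, as long as the plane does not become vertical. It divides $z$ by the factor $j$ by which areas in the plane, measured by $dx_1\wedge dx_2$, are multiplied. Our nine control fields are $\partial_z$ and the lifts $\hat Z$ of
\[
\partial_{x_1},\quad\partial_{x_2},\quad\partial_y,\quad x_1\partial_y,\quad x_2\partial_y,\quad y\partial_y,\quad x_1\partial_{x_1}+x_2\partial_{x_2},\quad y\,(x_1\partial_{x_2}-x_2\partial_{x_1}).
\]
The first five lifts and $\partial_z$ span $\R^6$ everywhere. We call them the translations.

(i) All nine fields preserve the distributions $W_1=\langle\partial_z\rangle$, $W_2=\langle\partial_z,\partial_{p_1},\partial_{p_2}\rangle$ and $W_3=\ker(dy-p\cdot dx)$. The determinants of their flows on $W_1$ and $W_3/W_2$ are $1/j$ and $j$. Hence $\tr_{W_1}+\tr_{W_3/W_2}=0$ on $\g$, and $\g$ contains no Hurwitz matrix.

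(ii) Let $K=[-1,1]^6$ and $K_0=K\cap\{y=0,\ p=0\}$. The planes of $K_0$ are the tangent planes of a horizontal square. Let $\Psi$ be the lift of the following succession of control flows:
\[
x\mapsto x/4,\qquad x_2\mapsto x_2-\tfrac12,\qquad y\mapsto y+x_1,\qquad x\mapsto R_{\kappa y}\,x\quad(0\le\kappa\le124),
\]
where $R_\varphi$ is the rotation by the angle $\varphi$. After the third step, the square has become the graph $y=x_1$ over $[-\frac14,\frac14]\times[-\frac34,-\frac14]$. During the last step, its horizontal projection is $x\mapsto R_{\kappa x_1}x$, with Jacobian $1-\kappa x_2\ge1+\kappa/4$. So the planes never become vertical, and $\Psi$ is defined near $K_0$. In total $j\ge32/16=2$. On $\Psi(K_0)$ we therefore have
\[
\|x\|\le\sqrt{10}/4<1,\qquad|z|\le1/2 .
\]
The map $S_\vartheta:(x,y,p,z)\mapsto(x,\vartheta y,\vartheta p,z)$ is a flow of the lift of $y\partial_y$. For small $\vartheta>0$, it maps $K$ close to $K_0$, and so $S_\vartheta\circ\Psi\circ S_\vartheta$ maps $K$ into $\Int{K}$.

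The trajectories involved fill a compact set. The dilation $(x,y,p,z)\mapsto(\lambda x,\lambda^2y,\lambda p,\lambda z)$ sends each control field to a multiple of itself, so the whole construction can be moved into any neighborhood of the origin. Bracketing with a translation lowers the weighted degree of a polynomial field. The flows of the translations therefore map $\LL$ onto itself, and they act transitively on $\R^6$. Hence, in any neighborhood of any point, a succession of flows of fields of $\LL$ maps some compact neighborhood into its interior. Following it closely enough makes this neighborhood a trap.

(iii) Compare the solutions for $d=0$ and $d=\ee\,\partial_z$. They have the same $(x,y,p)$ and hence the same factor $j(t)$. Their $z$-components differ by $\ee\,j(t)^{-1}\int_0^tj$. Since $\G$ is bounded, $j(t)\ge c\int_0^tj$ for some $c>0$. So $j(t)$, which is the determinant of the linearized flow on $W_3/W_2$, grows exponentially.

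For $n>6$, add coordinates $x'\in\R^{n-6}$ and the fields $\partial_{x'_i}$ and $\sum_ix_i'\partial_{x'_i}$. The last field contracts $x'$, and the three arguments are unchanged.
\end{proof}

\subsection{The Alternative}

\begin{theorem}\label{th:main}
Assume {\rm(H1)--(H3)}.
\begin{enumerate}
\item[(a)] If {\rm(C)} holds, then for all $f_0$, $\ee$ and $\G$, each compact subset of $\Int{\G}$ lies in $\RA_N$ for large $N$. Under {\rm(H4)}, $\RA_N=\RA_N^+=\G$ for large $N$.
\item[(b)] If {\rm(C)} fails and $n\le5$, then for all $f_0$, $\ee$ and $x_0$ there is $r>0$ such that $\RA_N=\emptyset$ for all $\G\subset B(x_0,r)$ and all $N$. The same is true for any $n$ if the system is primitive, or the control fields are affine, or all factors have dimension one.
\item[(c)] For each $n\ge6$, there are polynomial control fields for which {\rm(C)} fails and the conclusions of {\rm(a)} hold.
\end{enumerate}
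\end{theorem}
\begin{proof}
Part (a) follows from Propositions~\ref{prop:trap} and~\ref{prop:suff}, part (b) from Propositions~\ref{prop:obstruction} and~\ref{prop:five}, and part (c) from Propositions~\ref{prop:trap} and~\ref{prop:six}.
\end{proof}

\section{Stable Motions in Arbitrary Dimension}\label{sec:stable}

The safe motions of Proposition~\ref{prop:six} are unstable. We now show that, among periodic motions, any stable behavior under disturbances forces (C), whatever the dimension. In this section $f_0=0$.

A \emph{periodic motion} is a $T$-periodic control $u\in\U_N$ together with a $T$-periodic nominal solution $\bar x(\cdot)$. It is \emph{totally stable} if, for each $r>0$, there is $\ee>0$ such that all solutions of \eqref{eq:sys} from $\bar x(0)$ under $u$ satisfy $\|x(t)-\bar x(t)\|\le r$ for all $t\ge0$. Asymptotically stable periodic motions are totally stable \cite[\S56]{Hahn}.

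\begin{theorem}\label{th:stable}
Under {\rm(H1)} and {\rm(H2)}, with $f_0=0$ and any $n$ and $N$, the following are equivalent.
\begin{enumerate}
\item[(i)] {\rm(C)} holds.
\item[(ii)] Every nonempty open subset of $\XX$ contains an exponentially stable periodic motion.
\item[(iii)] There is a totally stable periodic motion.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), and take $w$ and $S$ as in the proof of Proposition~\ref{prop:suff}. If $S$ is small, $\|De^w\|<1$ on $S$ in the norm of the ellipsoid. Lemma~\ref{lem:approx} gives a nominal flow that is a contraction of $S$ and whose trajectories stay near $S$. Slowing it down to meet the bound $N$ and repeating it gives (ii). Clearly (ii) implies (iii).

Assume now (iii), and suppose that a relation \eqref{eq:relation} holds. Let $x_0=\bar x(0)$, let $\phi$ be the nominal period map, and set $A=D\phi(x_0)$ and $J_i=J_{M_i}$. Call a subquotient \emph{contracting} (resp.\ \emph{neutral}) if all eigenvalues of $A$ on it have modulus less than (resp.\ equal to) one.

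\emph{Step 1: trapping neighborhoods.} Call a fixed point of a local diffeomorphism $\psi$ \emph{trapped} if it has arbitrarily small open neighborhoods $\Omega$ with $\psi(\cl{\Omega})\subset\Omega$. This property passes to invariant submanifold germs and to quotients by submersions. It implies Lyapunov stability, so the derivative has spectral radius at most one.

The point $x_0$ is trapped for $\phi$. Indeed, let $R$ be the set of states reached from $x_0$ at the times $kT$, $k\ge0$, under all $d\in\D$. It is small when $\ee$ is small. By Lemma~\ref{lem:thick} it contains a $\delta$-neighborhood of $\phi(R)$, so we may take $\Omega=\Int{R}$.

By \eqref{eq:cocycle}, applied to the iterates of $\phi$ at $x_0$, every $M_i$ with $c_i>0$ is neutral.

\emph{Step 2: the flag along a leaf.} Let $F$ be an involutive member of the composition series. Let $\pi$ be a local submersion whose fibers are the leaves of $F$, and let $\Lambda$ be the local leaf through $x_0$. For $x\in\Lambda$, consider the flag
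\[
\gamma(x)\triangleq\big(D\pi(x)V_i(x)\big)_{V_i\supset F}.
\]
The map $\phi$ descends to the leaf space. If $\bar A$ is its derivative there at $\pi(x_0)$, then $\gamma\circ\phi=\bar A\gamma$ on $\Lambda$.

In coordinates in which $F$ is constant, the derivative of a section of $V_i$ along $v\in F$ is its bracket with $v$. Hence the kernel of $D\gamma$ is
\[
F^\circ\triangleq\{v\in F\mid\ell_{V_i}(v,\cdot)=0\text{ for all }V_i\supset F\}.
\]
This is an invariant distribution, so $\gamma$ has constant rank. Its image is therefore an $\bar A$-invariant analytic submanifold germ of a flag manifold, on which $\gamma(x_0)$ is trapped. We embed the flag manifold equivariantly in a projective space and apply Lemma~\ref{lem:proj} of Appendix~\ref{app:proj}. It gives:
\begin{equation}\label{eq:contr}
F/F^\circ\text{ is contracting}.
\end{equation}
Moreover, $\gamma(\phi^k(x))\to\gamma(x_0)$ exponentially, uniformly for $x\in\Lambda$ near $x_0$.

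Let $M_i$ be neutral with $V_{i-1}\supset F$. The determinant of $\bar A$ on the corresponding quotient of a flag is a smooth function of the flag, of modulus one at $\gamma(x_0)$. Multiplying along an orbit, we obtain
\begin{equation}\label{eq:bounded}
J_i(\phi^k,x)\asymp1\qquad\text{uniformly for $k\ge0$ and $x\in\Lambda$ near $x_0$}.
\end{equation}

\emph{Step 3: the lowest factor of the relation.} Let $j$ be the least index with $c_j>0$. Since $j$ is free, $F'\triangleq V_{j-1}$ is involutive. Let $F=V_l$ be the next involutive member of the series, and let $\Lambda$ be its leaf. All other indices in \eqref{eq:relation} are free and therefore exceed $l$. They satisfy \eqref{eq:bounded}, and by \eqref{eq:cocycle} so does the index $j$.

We claim that each $M_i$ with $j\le i\le l$ is either contracting, or neutral with $\omega_i$ a multiple of $\omega_j$. This is true for $i=j$. For $i>j$, the factor $M_i$ lies in the image of $\ell_{V_{i-1}}$, which factors through $\Lambda^2(V_{i-1}/F'^{\circ})$. So $M_i$ is a subquotient of the tensor product of two factors of $V_{i-1}/F'^\circ$, also for the action of the connected group $\Gamma\ni A$.

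If one of these two factors is contracting, so is $M_i$, since no eigenvalue of $A$ exceeds one in modulus. Otherwise, by \eqref{eq:contr} for $F'$, both are among $M_j,\dots,M_{i-1}$. The claim then follows by induction and Lemma~\ref{lem:weights}(ii). By \eqref{eq:cocycle}, every neutral factor of $F/F'$ thus satisfies \eqref{eq:bounded}.

\emph{Step 4: volume on a center manifold.} The map $\phi$ induces a map $\psi$, with a trapped fixed point, on the local quotient of $\Lambda$ by the leaves of $F'$. The tangent space of this quotient is $F/F'$. Let $Z$ be a $C^1$ local center manifold of $\psi$ \cite{HPS}. It has positive dimension because $M_j$ is neutral.

Lift a point of $Z$ near the fixed point to $x\in\Lambda$ near $x_0$. In the frames $P(\phi^k(x))$, with $P(x_0)=I$, the derivatives of $\psi$ along the orbit become maps of $F/F'$. These maps preserve the flag $(V_i/F')$ and are close to the map induced by $A$. By Step 3 and Lemma~\ref{lem:det} of Appendix~\ref{app:det}, the Jacobians of all iterates $\psi^k|_Z$ are bounded below near the fixed point.

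Take a small neighborhood $\Omega\subset Z$ with $\psi(\cl{\Omega})\subset\Omega$. Since $\Omega$ is not compact, the open set $\Omega\setminus\psi(\cl{\Omega})$ is nonempty. Its iterates are pairwise disjoint subsets of $\Omega$ whose volumes are bounded below. This is a contradiction, so (C) holds.
\end{proof}

\section{The Disturbance Margin under Volume-Preserving Controls}\label{sec:cheeger}

By Remark~\ref{rem:primitive}, a primitive system that violates (C) has an invariant density. A dissipative drift may still keep such a system in a large constraint set, and we now determine against which disturbances. Assume that $\dv(\rho f_i)=0$ for $i=1,\dots,m$, with a smooth $\rho>0$, and set
\[
\ee^*\triangleq\sup_S\ \frac{-\int_S\dv(\rho f_0)\,dx}{\int_{\partial S}\rho\,d\sigma}.
\]
Here $S$ ranges over the compact domains with smooth boundary in $\Int{\G}$. Small balls show that $\ee^*\ge0$. This number is the reciprocal of a weighted Cheeger constant of $\G$.

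\begin{theorem}\label{th:cheeger}
Assume {\rm(H1)--(H3)} and $\dv(\rho f_i)=0$ for $i=1,\dots,m$.
\begin{enumerate}
\item[(i)] If $\ee>\ee^*$, then $\RA_N=\emptyset$ for all $N$.
\item[(ii)] Assume also that $n\ge3$, that $\Int{\G}$ is connected, and that each smooth compactly supported field $w$ with $\dv(\rho w)=0$ is a uniform limit on $\G$ of fields of $\LL$. If $\ee<\ee^*$, then each compact subset of $\Int{\G}$ lies in $\RA_N$ for large $N$, and under {\rm(H4)}, $\RA_N=\G$ for large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\ee^*<\ee'<\ee$, and suppose that $u$ is safe for $\bar x$. By Lemma~\ref{lem:thick}, the solutions from $\bar x$ with $\|d\|\le\ee'$ stay in a compact $K\subset\Int{\G}$ for $t\ge1$, and they cover a ball at time $1$.

We claim that some smooth compactly supported field $v$ with $\|v\|\le\ee'$ satisfies $\dv(\rho(f_0+v))>0$ on $K$. Otherwise, we separate the convex set of these divergences from the open cone of positive functions in $C(K)$. This gives a probability measure $\mu$ on $K$ with $\int\dv(\rho(f_0+v))\,d\mu\le0$ for all such $v$. Thus the gradient $D\mu$ is a finite nonzero measure, and
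\[
\ee'\int\rho\,d|D\mu|\le-\int\dv(\rho f_0)\,d\mu .
\]
By Sard's theorem and the coarea formula, $-\int\varphi\dv(\rho f_0)\le\ee^*\int\rho\,\|\nabla\varphi\|$ for all smooth $\varphi\ge0$ with compact support in $\Int{\G}$. Taking mollifications of $\mu$ for $\varphi$ yields $\ee'\le\ee^*$, which proves the claim.

From time $1$ on, apply $d(t)=v(x(t))$ along each solution issued from the ball. By Liouville's formula, the $\rho$-volume of the image of the ball grows exponentially. This is impossible inside $K$.

(ii) Choose $S$ with $\int_S\dv(\rho f_0)+\ee\int_{\partial S}\rho<0$. Passing to a component, we may assume that $S$ is connected. We may also assume that $\partial S$ is connected. Indeed, we can remove thin tubes joining its components, and for $n\ge3$ this changes both integrals arbitrarily little.

Let $\nu$ be the outer normal. The function $b\triangleq\nu\cdot f_0+\ee$ has a negative mean $\bar b$ with respect to $\rho\,d\sigma$. The form $(\bar b-b)\rho\,d\sigma$ has zero integral on the closed connected manifold $\partial S$, so it equals $d\alpha$ for an $(n-2)$-form $\alpha$. Extend $\alpha$ with compact support in $\XX$, and define $w$ by $\iota_w(\rho\,dx)=d\alpha$. Then $\dv(\rho w)=0$ and
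\[
\nu\cdot(f_0+w)+\ee<0\quad\text{on }\partial S .
\]
By the density assumption, this inequality also holds for some $w\in\LL$.

Apply $u=0$ during a time $h$, and then the flow $e^{hw}$. This sends $x$ to $x+h(f_0+w)(x)+\int_0^hd+O(h^2)$. For small $h$, the set $S$ stays in $\Int{\G}$ and is sent into a compact subset of $\Int{S}$, uniformly in $d$. Following $e^{hw}$ closely enough makes $S$ a trap, and Proposition~\ref{prop:trap} applies.
\end{proof}

\begin{remark}
The density assumption holds for $\XX=\R^n$, $n\ge3$ and $\rho=1$ if the $f_i$ span the divergence-free fields of degree at most two. Indeed, divergence-free polynomial fields are dense, and they are spanned by the shears $\lambda(x)^ke$, where $\lambda$ is a linear form with $\lambda(e)=0$. These are generated inductively by $[\lambda^ke',\lambda\mu\,e]=\lambda^{k+1}e$, where $\mu$ is linear, $\lambda(e')=\mu(e)=0$ and $\mu(e')=1$. For $f_0(x)=Ax$ and a ball $\G$ of radius $r$, we get $\ee^*=r\max\{0,-\tr A\}/n$. This is a quantitative counterpart of the trace condition of \cite{Mee}.
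\end{remark}

\section{Back to the Positioning Stage}\label{sec:example}

For system \eqref{eq:stage}, we have $f_0=0$, $f_1=e^{\alpha x_1x_2}\partial_1$ and $f_2=e^{\beta x_1x_2}\partial_2$. These fields span $\R^2$ everywhere, so (H1)--(H4) hold for any disc. We take $x_0=0$ and compute
\begin{align*}
w\triangleq[f_1,f_2]&=e^{(\alpha+\beta)x_1x_2}\big(-\alpha x_1\partial_1+\beta x_2\partial_2\big),\\
[f_1,w]&=e^{(2\alpha+\beta)x_1x_2}\big(-\alpha(1+2\beta x_1x_2)\partial_1+\beta(\alpha+\beta)x_2^2\partial_2\big).
\end{align*}
The fields $w$, $[f_1,[f_1,w]]$ and $[f_2,[f_2,w]]$ vanish at the origin. Their linear parts are
\[
\begin{pmatrix}-\alpha&0\\0&\beta\end{pmatrix},\qquad
\begin{pmatrix}0&-\alpha(\alpha+3\beta)\\0&0\end{pmatrix},\qquad
\begin{pmatrix}0&0\\\beta(\beta+3\alpha)&0\end{pmatrix}.
\]

\subsection{The Case $\alpha\beta(\alpha-\beta)\ne0$}
If $\alpha\beta<0$, the first matrix or its opposite is Hurwitz. If $\alpha\beta>0$, the last two matrices generate $\mathfrak{sl}_2$ and the first has nonzero trace, so $\g=\mathfrak{gl}_2$. In both cases (C) holds. By Theorem~\ref{th:main}(a), $\RA_N=\RA_N^+=\G$ for every disc, every $\ee$ and all large $N$.

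\subsection{The Case $\alpha\beta(\alpha-\beta)=0$}
If $\alpha=0$ or $\beta=0$, one coordinate is a disturbed integrator, which no open-loop control keeps bounded. If $\alpha=\beta$, the density $\rho=e^{-\alpha x_1x_2}$ is invariant, and Theorem~\ref{th:cheeger}(i) applies with $\ee^*=0$. In all three cases, $\RA_N=\emptyset$ for every disc, every $\ee>0$ and every $N$.

\section{Conclusions}\label{sec:concl}

For analytic, bracket generating control fields on a simply connected domain, one linear feasibility test at one point decides, up to dimension five, whether large open-loop inputs can secure all constraint sets against all bounded disturbances. The same test decides the existence of totally stable periodic motions in every dimension. From dimension six on, safety can also come from stretching and folding.

Two questions are not settled here. For $n\ge6$, we have no criterion for the systems that violate (C) and escape Proposition~\ref{prop:obstruction}. Moreover, our positive results need a large input bound. They do not describe $\RA_N$ for a prescribed $N$, which is where the barrier studied in \cite{RLS} comes into play.

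\appendix

\section{Approximation of Bracket Flows}\label{app:approx}

The following lemma is classical, see \cite{KJ,Liu}.

\begin{lemma}\label{lem:approx}
Let $w\in\LL$, and let $e^{tw}$ be defined on a compact set $K$ for $t\in[0,1]$. For each $\delta>0$, there is a piecewise constant control on $[0,1]$ whose nominal flow $\phi_t$ satisfies
\[
\|\phi_t-e^{tw}\|+\|D\phi_t-De^{tw}\|\le\delta\qquad\text{on }K,\text{ for all }t\in[0,1].
\]
\end{lemma}
\begin{proof}
Consider the set of fields all of whose multiples have this property. It contains $f_1,\dots,f_m$. Let $v$ and $w$ belong to it. As $h\to0$, the iterates of
\[
e^{hv}\circ e^{hw}\qquad\text{and}\qquad e^{-\sqrt hw}\circ e^{-\sqrt hv}\circ e^{\sqrt hw}\circ e^{\sqrt hv}
\]
converge to the flows of $v+w$ and $[v,w]$, uniformly on compact sets and including the intermediate times. The same fact for the lifts to $\XX\times GL_n(\R)$ gives the convergence of the derivatives. For fixed $h$ there are finitely many factors, and each can be approximated as well as desired. So the set is closed under sums and brackets.
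\end{proof}

\section{Trapped Points of Projective Maps}\label{app:proj}

\begin{lemma}\label{lem:proj}
Let $A\in GL(W)$ preserve the germ at $y_0$ of an analytic submanifold $Y$ of the real projective space $\mathbb P(W)$. If $y_0$ is trapped for $A|_Y$, then $A$ has spectral radius less than one on $T_{y_0}Y$.
\end{lemma}
\begin{proof}
A projective map preserves the germ if and only if it preserves all its jets. The stabilizer of the germ is therefore a real algebraic group. Such a group contains the commuting elliptic, hyperbolic and unipotent parts of each of its elements \cite[\S4.3]{Mor}. We write $A=A_eA_hA_u$ for this decomposition.

The maps $A_e$ and $A_h$ preserve a common complement of the line $y_0$, so they act linearly in an affine chart centered at $y_0$. Write $Y$ as a graph over an $A_e$-invariant ball of $T_{y_0}Y$, with values in a complement invariant under both maps. The graph function commutes with both. Hence the fixed points of $A_h$ in $Y$ form an $A_e$-invariant analytic manifold $Y^c$, tangent to the sum of the generalized eigenspaces of $A$ of modulus one. Its germ is $A$-invariant. Since the spectral radius is at most one, it suffices to exclude $\dim Y^c\ge1$.

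In that case, take a small neighborhood $\Omega\subset Y^c$ of $y_0$ with $A\,\cl{\Omega}\subset\Omega$, and a point $y\in\cl{\Omega}\setminus\Omega$. We have $A^ky=A_e^kA_u^ky$ for all $k\in\mathbb Z$. So the points $A_u^ky$, $k\ge1$, lie in a compact part of $Y^c$.

The curve $t\mapsto A_u^ty$ is polynomial in homogeneous coordinates. It therefore extends analytically through $t=\infty$, with a value $y_\infty\in Y^c$. As it meets $Y^c$ at all positive integers, it lies in $Y^c$ for all large $|t|$, including negative $t$.

Choose $k_l\to\infty$ with $A_e^{k_l}\to I$. Then both $A^{k_l}y$ and $A^{-k_l}y$ converge to $y_\infty$ within $Y^c$. The first limit gives $y_\infty\in A\,\cl{\Omega}\subset\Omega$. The second then gives $A^{-k_l}y\in\Omega$ for large $l$. Hence $y\in\Omega$, a contradiction.
\end{proof}

\section{Determinants along Center Directions}\label{app:det}

\begin{lemma}\label{lem:det}
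Let $L\in GL(Q)$ preserve a flag $(Q_i)$, each of whose quotients is contracting or neutral for $L$. Let $Q=Q^c\oplus Q^s$ be the splitting into the neutral and contracting spectral subspaces. Let $L_0,L_1,\dots$ preserve the flag, and let subspaces $T_k$ satisfy $L_kT_k=T_{k+1}$. If all $L_k$ are close enough to $L$ and all $T_k$ to $Q^c$, then, uniformly in $K$ and in these data,
\[
\big|\det(L_{K-1}\cdots L_0|_{T_0})\big|\asymp\prod_{k<K}\ \prod_{i\ \mathrm{neutral}}\big|\det(L_k|_{Q_i/Q_{i-1}})\big| .
\]
\end{lemma}
\begin{proof}
Write $L_k$ in blocks, where $L_k^{sc}$ maps $Q^c$ to $Q^s$, and so on. The spectral projections are polynomials in $L$, so all blocks preserve the flag. Choose norms with $\|(L^{cc})^{-1}\|\,\|L^{ss}\|<1$. The equations
\[
\Theta_k=C_k^{-1}\big(\Theta_{k+1}L_k^{ss}-L_k^{cs}\big),\qquad C_k\triangleq L_k^{cc}-\Theta_{k+1}L_k^{sc},
\]
define a contraction of the unit ball of sequences of flag-preserving maps $\Theta_k:Q^s\to Q^c$. Its fixed point gives projections $\Pi_k(v^c,v^s)\triangleq v^c-\Theta_kv^s$ with $\Pi_{k+1}L_k=C_k\Pi_k$. The maps $\Pi_k|_{T_k}$ and their inverses are uniformly bounded, so the left-hand side of the claim is $\asymp\prod_{k<K}|\det C_k|$.

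For contracting $i$, we have $Q^c\cap Q_i=Q^c\cap Q_{i-1}$. For neutral $i$, we have $Q^s\cap Q_i\subset Q_{i-1}$. In the latter case, $C_k$ and $L_k$ induce the same map on $(Q^c\cap Q_i)/(Q^c\cap Q_{i-1})\cong Q_i/Q_{i-1}$. Hence $\det C_k$ is the product of the determinants of $L_k$ on the neutral quotients.
\end{proof}

\end{document}
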